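# On the Asymptotic Size of Maximally Sparse Linear Arrays for Steered and Sector Beams

Claude

*Autonomous unpublished manuscript*

**Abstract**—The least number of elements with which a linear array can form a narrow beam at a fixed angle $\theta\in[0^\circ,90^\circ)$ from broadside is determined asymptotically, over all positions and all complex weights. Let the main lobe half-width $\delta$, measured in the sine of the angle, tend to zero, and let the sidelobe level satisfy $\epsilon\le\delta^\gamma$ for a fixed $\gamma>1/2$. The minimum is shown to be asymptotic to
$$\min\left\{\frac{1+\sin\theta}{2},\ \cos\theta\right\}\frac{2}{\pi\delta}\ln\frac{\sqrt\delta}{\epsilon}.$$
For presteered arrays with real shading, and for arrays with spacings of at least half a wavelength, the first factor is $(1+\sin\theta)/2$ at every angle. Presteering is therefore asymptotically optimal exactly when $\sin\theta\le3/5$. For a sector beam with prescribed phase, ripple $\epsilon$, transition half-width $\delta$ and half-angle $\theta>\arcsin(1/3)$, the factor is $\min\{\sin\theta,\cos\theta\}$. It is also found for an explicit infinite family of intervals of narrower sectors.

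## I. INTRODUCTION

Leahy and Jeffs [1] pose array design as the problem of meeting a response tolerance with the fewest elements, and attack it by an $l_p$ simplex search. To obtain a tractable program they confine the elements to a finite candidate set, impose symmetry, and presteer the array so that the unknown weights are real. Their search ends at a local minimum. One would like to know how few elements any method could use, and which of these restrictions costs anything.

This paper answers both questions, asymptotically, for a linear array forming a narrow beam with low sidelobes. Symmetry costs nothing. Presteering costs nothing up to the scan angle $\arcsin(3/5)\approx36.87^\circ$. Beyond that angle a periodic array of superdirective clusters is sparser, by a factor which is unbounded toward endfire, and no other geometry improves on it. The same method treats flat-topped sector beams.

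We briefly review the related work. Dolph [2] found the optimal weights for equispaced arrays, and Riblet [3] extended them to spacings below half a wavelength. Fuchs and Fuchs [4] leave the positions free, but optimize at a fixed array length. Lo [5] analyzed the sidelobes of randomly placed elements. Numerical methods for sparse arrays and filters, such as [6]–[8], give upper bounds for particular specifications. The regularly spaced zero coefficients of $M$th-band filters are classical [9].

Lower bounds are harder, because an array factor is an exponential sum whose frequencies may collide and whose coefficients may be arbitrarily large. The inequalities available in this generality include those of Turán and Nazarov [10], the pointwise bounds of Borwein and Erdélyi [11], and the recent extrapolation bound of Zhang [12], which is sharp up to a constant in the exponent and polynomial factors. They do not identify the leading constant in the element count. We know of no published result that gives its dependence on the scan angle or sector width.

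Three borrowed ideas are important below. These are the sharp Remez inequality of Tikhonov and Yuditskii [13], the saturation of polynomials on an equispaced grid found by Rakhmanov [14], and the use of a special subharmonic function to obtain a sharp constant, as in Pichorides [15].

Section II formulates the problem and Section III explains the mechanism. Sections IV and V give the theorems and examples. Proofs are in the Appendix.

## II. PROBLEM FORMULATION

A linear array of $N$ omnidirectional elements has the response
$$F(u)=\sum_{j=1}^N A_je^{ix_ju},\qquad -1\le u\le1, \tag{1}$$
where $u$ is the sine of the angle from broadside and $A_j\in\mathbb C$. The distinct real numbers $x_j$ are the positions multiplied by the wavenumber, so that half a wavelength corresponds to $\pi$. Put $b=\sin\theta$. We consider two specifications.

1) A *pencil beam*, for $0\le b<1$:
$$F(b)=1,\qquad |F(u)|\le\epsilon\quad\text{for }|u|\le1,\ |u-b|\ge\delta. \tag{2}$$

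2) A *sector beam*, for $0<b<1$:
$$|F(u)-1|\le\epsilon\quad\text{for }|u|\le b-\delta,\qquad |F(u)|\le\epsilon\quad\text{for }b+\delta\le|u|\le1. \tag{3}$$

The constraints hold at every indicated direction, rather than at finitely many samples. Nothing else is assumed about the response, the aperture, or the size of the weights.

*Definition:* An array is *symmetric* if its elements occur in pairs $(x,A)$, $(-x,\bar A)$, apart from a possible real weight at the origin. It is *presteered* if every $A_je^{ix_jb}$ is real. It is *separated* if $|x_j-x_l|\ge\pi$ for $j\ne l$.

The first two properties are design constraints 3) and 4) of [1]. Throughout, $b$ and $\gamma>1/2$ are fixed, and
$$\delta\to0,\qquad 0<\epsilon\le\delta^\gamma,\qquad L=\ln\frac{\sqrt\delta}{\epsilon},\qquad N_0=\frac{2L}{\pi\delta}. \tag{4}$$
Thus $L\to\infty$, and $L$ is comparable to $\ln(1/\epsilon)$.

*Definition:* A class of arrays has *cost* $c$ for a specification if its sparsest member meeting that specification has $(c+o(1))N_0$ elements in the limit (4), uniformly in $\epsilon$.

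## III. TWO WAYS TO REMOVE GRATING LOBES

This section is informal. A beam of half-width $\delta$ needs an aperture of length about $2L/\delta$, outside which a few random elements suffice. The cost measures how densely this aperture must be filled.

The usual design makes the response periodic with period just over $1+b$, so that the nearest grating lobe is invisible. Its cost is $(1+b)/2$.

Alternatively, one may use a much wider spacing, accept $M$ visible lobes, and replace each element by a tight cluster of $n$ elements. The cluster multiplies the lobes by the values of a polynomial of degree less than $n$. Exact cancellation of all lobes but one requires $n=M$. However, a polynomial of lower degree can single out one point of an equispaced grid with exponentially small error, provided that the point satisfies $1-u^2<(n/M)^2$. At $u=b$ this gives the cost $n/M\approx\sqrt{1-b^2}$.

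To exclude all other geometries, we attach to an arbitrary array an analytic function $\psi$ of position along the aperture, with $\psi(\infty)=1$. At a suitable scale, most of the useful aperture is in one of two states. In the first the local cost is at least $\operatorname{Re}\psi$. In the second $\psi$ is a real number $a\le1$, and the array behaves locally like an ordinary array with visible region $[-a,a]$. A multiple of $\operatorname{Re}\sqrt{\psi^2-b^2}$ lies below the local cost in both states. Since this function is subharmonic, its value at $\psi=1$ bounds the total cost.

## IV. THE MINIMUM NUMBER OF ELEMENTS

### A. Theorems

All three statements refer to the limit (4).

*Theorem 1:* For the pencil beam, the class of all arrays has cost
$$\min\left\{\frac{1+b}{2},\ \sqrt{1-b^2}\right\}.$$
Symmetric arrays have the same cost. Presteered arrays, symmetric or not, have cost $(1+b)/2$.

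*Theorem 2:* For the sector beam, the class of all arrays has cost
$$\min\{b,\sqrt{1-b^2}\}\quad\text{if }\frac13<b<1,$$
and has cost
$$mb\quad\text{if }\frac1{2m+1}<b\le\frac{2m+1}{4m^2+1},\qquad m=2,3,\dots.$$
In these cases symmetric arrays have the same cost.

*Theorem 3:* Separated arrays have cost $(1+b)/2$ for every pencil beam. For the sector beam they have cost $mb$ whenever $b\le1/2$ and $1/(2m+1)<b<1/(2m-1)$, $m=1,2,\dots$.

### B. The Optimal Arrays

Apart from $O(1/\delta)$ randomly chosen outer elements, three geometries attain or approach these costs.

1) Cost $(1+b)/2$ is attained by an equispaced presteered array.

2) Cost $mb$ is attained on the grid of spacing $\pi/((m+1)b)$, with every $(m+1)$th element other than the central one deleted.

3) Cost $\sqrt{1-b^2}$ is approached by equispaced clusters, each having a number of elements proportional to $L$.

## V. EXAMPLES

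Table I evaluates Theorem 1. Its last column is the asymptotic factor by which even a global optimum of the presteered problem exceeds the true minimum.

**TABLE I.** Cost of a pencil beam

| Scan angle | Presteered | Unrestricted | Ratio |
|---|---|---|---|
| $0^\circ$ | 0.500 | 0.500 | 1 |
| $30^\circ$ | 0.750 | 0.750 | 1 |
| $36.87^\circ$ | 0.800 | 0.800 | 1 |
| $45^\circ$ | 0.854 | 0.707 | 1.21 |
| $60^\circ$ | 0.933 | 0.500 | 1.87 |
| $75^\circ$ | 0.983 | 0.259 | 3.80 |

For a sector with $b=1/4$, Theorem 2 gives cost $1/2$. The main part of the design is a grid of spacing two thirds of a wavelength with every third element removed. No choice of positions and weights is asymptotically sparser.

## VI. CONCLUSION

The asymptotic size of a maximally sparse linear array has been found for a pencil beam at every fixed scan angle short of endfire. For this problem the symmetry constraint of [1] is harmless, while presteering is harmless exactly when $\sin\theta\le3/5$.

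The results have several limitations. They are first-order asymptotics for $\epsilon\le\delta^\gamma$, $\gamma>1/2$, and do not certify a given small array. The cluster designs are superdirective, and we make no claim about their sensitivity. Theorem 3 shows that spacings below half a wavelength are unavoidable for this gain. The sector specification prescribes phase as well as magnitude, as in [1]. Finally, Theorem 2 leaves open the intervals $(2m+1)/(4m^2+1)<b\le1/(2m-1)$, $m\ge2$, whose total length is less than $0.07$.

## APPENDIX

We write $z=x+iy$, $\operatorname{sinc}t=(\sin t)/t$, $|G|$ for the length of a set $G$, and $\mathcal P$ for the Poisson integral in the upper half-plane.

### A. Two Preliminary Lemmas

The first lemma is a version for the line of the inequality in [13]. We include a proof.

*Lemma 1:* Let $w$ be entire, with $|w(z)|\le Ce^{\delta|y|}$ and $w(x)\to0$ as $x\to\pm\infty$. If $G=\{x:|w(x)|>1\}$, then $\sup_{\mathbb R}\ln|w|\le\delta|G|/2$.

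*Proof:* We may assume that $G$ is nonempty. It is a finite union of intervals $(\alpha_j,\beta_j)$. In the upper half-plane, $\prod(z-\beta_j)/(z-\alpha_j)$ has argument in $(0,\pi)$. Let $\chi$ be its square root in the first quadrant, and put
$$Q=\operatorname{Im}\frac{|G|\chi}{1-\chi^2}>0.$$
The fraction is $z+O(1)$ at infinity. On $G$ we have $\chi=is$ with $s>0$, so the fraction is imaginary and $Q=|G|s/(1+s^2)\le|G|/2$. Hence $Q$ extends evenly to a harmonic function on $\mathbb C\setminus(\mathbb R\setminus G)$. There $\ln|w|-\delta Q$ is subharmonic and bounded above, with upper limit at most zero at each finite boundary point. It is therefore nonpositive. $\square$

*Lemma 2:* Let $f(z)=\sum_{j=1}^n i/(z-z_j)$ with $\operatorname{Im}z_j\le0$. For $t>0$, on every horizontal line of height $y\ge0$,
$$\int\left|\frac f{f+t}\right|^2dx\le\frac{\pi n}t,\qquad \int\min(t,|f|)^2dx\le4\pi nt,\qquad |\{|f|>t\}|\le\frac{4\pi n}t.$$

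*Proof:* Since $\operatorname{Re}f\ge0$, the rational function $h=f/(f+t)$ is analytic in the closed upper half-plane and satisfies $|h|^2\le\operatorname{Re}h$. Also $h=iN'/(tz)+O(z^{-2})$ with $N'=n$, so contour integration gives $\int\operatorname{Re}h\,dx=\pi n/t$. The other two bounds follow from $\min(t,|f|)\le2t|h|$. $\square$

### B. The Lower Bound

We consider sums (1) of two kinds. A *one-pulse* sum satisfies $|F|\le\delta^{-1/2}$ on $[-1,1]$ outside the window $|u-b|\le\delta$. A *two-pulse* sum, for $b>0$, has real weights and satisfies this bound outside the two windows $|u\mp b|\le\delta$. In both cases put
$$w(z)=\int_{-\delta}^{\delta}F(b+v)e^{-izv}dv,\qquad \Lambda=\sup_{\mathbb R}\ln|w|.$$
Define the *local cost* by $c(a)=0$ for $a\le b$, and otherwise by
$$c(a)=\begin{cases}(a+b)/2&\text{for one pulse},\\ jb,\ \text{ where }(2j-1)b<a\le(2j+1)b,&\text{for two pulses}.\end{cases}$$

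*Definition:* A continuous subharmonic function $\Phi:\mathbb C\to[0,\infty)$ is *admissible* if:

1) $\Phi(\bar\psi)=\Phi(\psi)$, $\Phi$ is smooth near $1$, and $\Phi(a)<\Phi(1)$ for real $a<1$;

2) $\Phi(a)\le c(a)$ for real $a\le1$;

3) $\Phi(\psi)\le(\operatorname{Re}\psi)^+$ for all $\psi$.

If the spacings are at least $\pi-o(1)$ and $\Phi$ depends only on $\operatorname{Re}\psi$, we require 3) only for $\operatorname{Re}\psi\le1$. We call this the *separated case*.

*Proposition 1:* If $\Phi$ is admissible, $\delta\to0$ and $\Lambda\to\infty$, then
$$N\ge(\Phi(1)-o(1))\frac{2\Lambda}{\pi\delta}.$$

*Proof:* Constants $C$ in this proof depend only on $b$ and $\Phi$.

**Step 1: Slow variation of $w$.** Let $|w(x_*)|=e^\Lambda$, $\sigma=\delta^{3/2}$ and $l=\lceil\Lambda\rceil$. Multiply each weight by the real number $\mu(x_j)$, where $\mu(x)=\operatorname{sinc}^l(\sigma(x-x_*)/l)$. This convolves $F$ with a measure of total variation one on $[-\sigma,\sigma]$. Then replace the result $F_1(u)$ by $F_1((1-\sigma)u)/2$.

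We obtain a sum of the same kind, with $\delta+3\sigma$ in place of $\delta$. The modulus of its window transform at a real point $x$ is
$$\frac{|(w\mu)(x/(1-\sigma))|}{2(1-\sigma)}+O(\sqrt\delta).$$
Thus $\Lambda$ changes by $O(1)$. Returning to the original notation, we may assume that $|w|\le1$ on $\mathbb R\setminus I$, where $I$ is an interval of length comparable to $\Lambda\delta^{-3/2}$.

We claim that for each fixed $r$, all real $x$ outside a set of length $o(\Lambda/\delta)$ have the following property:
$$\text{on the disc }|z-x|\le r,\quad\text{either }|w|\le2\text{ throughout, or }\tfrac12\le|w(z)/w(x)|\le2\text{ throughout}. \tag{5}$$
If $\operatorname{dist}(x,I)\ge|I|$, the Poisson inequality gives $\ln|w(z)|\le\delta r+C\Lambda r/|I|=o(1)$, which is the first alternative.

For the remaining $x$ we use Landau's lemma [16, §3.9]. If $|w(z)/w(z_0)|<e^B$ on $|z-z_0|\le r_0$, with $B>1$, then
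$$\frac{w'(z)}{w(z)}=\sum_j\frac1{z-z_j}+O(B/r_0)\qquad(|z-z_0|\le r_0/4).$$
Here the $z_j$ are the zeros in $|z-z_0|\le r_0/2$, and their number $n$ is $O(B)$ by Jensen's formula. Take for $z_0$ a real maximum point of $|w|$, and take $r_0=12|I|$. Then $n=O(\Lambda/\sqrt\delta)$ and the error term is $O(\delta)$.

Put $t=\delta^{1/4}$. Outside a set of length $O(n/t)=o(\Lambda/\delta)$,
$$\Big|\sum_j(x-z_j)^{-1}\Big|\le t,\qquad \sum_j|x-z_j|^{-2}\le t.$$
The first bound follows from Lemma 2, applied separately to the zeros in each half-plane. The second follows from Markov's inequality after deleting the intervals $|x-\operatorname{Re}z_j|\le1$. At such a point $x$, $|w'/w|\le t+2rt+O(\delta)=o(1)$ on the disc. This proves (5).

**Step 2: The function $\psi$.** Discard zero weights, and define
$$\rho_\pm(z)=\sum_j\frac{A_je^{\pm i(x_j-z)}}{i(x_j-z)}=e^{\mp iz}r_\pm(z),$$
where $r_\pm$ are rational. Then
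$$\rho_+-\rho_-=\int_{-1}^1F(u)e^{-izu}du=\Pi+\nu. \tag{6}$$
Here $\Pi$ is the contribution of the windows, and the remainder satisfies $\int_{\mathbb R}|\nu|^2\le4\pi/\delta$. For one pulse, $\Pi=we^{-ibz}$. For two pulses $F(-u)=\overline{F(u)}$, so
$$\Pi=X-Z,\qquad X=\overline{w(\bar z)}\,e^{ibz},\qquad Z=-w(z)e^{-ibz}.$$

Let $P=\prod(z-x_j)$. Let $E$ be the monic polynomial of degree $N$, with zeros in the open lower half-plane, such that
$$|E|^2=|P|^2+|Pr_-|^2+|Pr_+|^2\quad\text{on }\mathbb R. \tag{7}$$
Put $E^\sharp(z)=|E(x+i|y|)|$ and $U=\ln(E^\sharp/|P|)$. The maximum principle in each half-plane gives
$$|Pr_\pm|\le E^\sharp\quad\text{on }\mathbb C. \tag{8}$$
In the upper half-plane, $U$ is the Poisson integral of its nonnegative boundary values, and it tends to zero at infinity. Define there
$$f=iP'/P,\qquad g=iE'/E,\qquad \psi=1+f-g=1-U_y-iU_x.$$
Lemma 2 applies to $f$ and $g$. On each horizontal line of positive height,
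$$\int\operatorname{Re}f\,dx=\int\operatorname{Re}g\,dx=\pi N. \tag{9}$$

**Step 3: Choice of a scale.** Fix a small $\eta\in(0,\Phi(1))$ and a large integer $k\ge1/\eta$. Given $Y\ge k$, call a real point $x$ *good* if:

(a) $|f|,|g|\le1/\eta$ at $x+iY$;

(b) the integral of $J=|(f/(1+f))'|^2+|(g/(1+g))'|^2$ over $[x-kY,x+kY]\times[Y/k,kY]$ is at most $1/k$;

(c) $|\nu|\le1$ on $|z-x|\le kY$, and $\mathcal P[|\nu|^2](x+iY)\le1$;

(d) property (5) holds with $r=kY$.

For $h$ in the Hardy space $H^2$ of the half-plane, Plancherel's theorem gives $\iint|h'|^2y\,dx\,dy=\|h\|_2^2/4$. Hence $\iint Jy\,dx\,dy\le\pi N/2$ by Lemma 2. The strips $Y/k<y<kY$, for $Y=k^{2j}$ and $1\le j\le k^4$, are disjoint. Choose one which contributes at most $\pi N/(2k^4)$. For this $Y$, Fubini's theorem and Markov's inequality show that (b) fails on a set of length at most $\pi N/k$.

Condition (a) fails on length at most $8\pi\eta N$. Note that $Y$ is bounded in terms of $k$. The bound $\int|\nu(x+iy)|^2dx\le4\pi e^{2|y|}/\delta$ and the mean value inequality therefore show that (c) fails on length $O_k(1/\delta)$. With Step 1, the set $\mathcal B$ of points which are not good satisfies, for fixed $\eta$ and $k$,
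$$|\mathcal B|\le C\eta N+o(\Lambda/\delta). \tag{10}$$

**Step 4: The local inequality.** Put
$$G=\{x:|w(x)|>e^{\eta Y/2}\},\qquad S=\{x:U(x+iY)>\eta Y\}.$$
Assume $\delta\le1/k$ and, in the separated case, spacings at least $\pi-1/k$. We claim that if $k$ is large enough in terms of $b,\Phi,\eta$, then at every good point
$$\operatorname{Re}f\ge\Phi(\psi)-\eta\quad(x\in G),\qquad \operatorname{Re}f\ge\Phi(\psi)-\Phi(1)\quad(x\in S\setminus G), \tag{11}$$
the functions being evaluated at $x+iY$.

Suppose not, and take counterexamples with $k\to\infty$, so that $Y\to\infty$. We pass to subsequences freely. About the offending point $x$ use the coordinate $z=x+Y\zeta$, $\zeta=\xi+is$. Put $\kappa=\ln^+|w(x)|$.

By (a) and (b), $f$ and $g$ converge locally uniformly in $s>0$ to constants $p$ and $q$ with nonnegative real parts. Put $a=1+p-q$. In the separated case, comparison of the sum $\operatorname{Re}f$ with an integral gives $\operatorname{Re}p\le1$.

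Write $\ell_p(\zeta)=\xi\operatorname{Im}p+|s|\operatorname{Re}p$. Integrating the logarithmic derivatives, we find constants $c_k,d_k$ such that
$$e_k:=Y^{-1}\ln E^\sharp-c_k\to\ell_q,\qquad p_k:=Y^{-1}\ln|P|-d_k\to\ell_p$$
locally uniformly off the real axis. Since $E^\sharp$ and $|P|$ increase with $|y|$,
$$e_k\le\ell_q+o(1),\qquad p_k\le\ell_p+o(1) \tag{12}$$
locally uniformly in the whole plane. Let $t_k=c_k-d_k-\kappa/Y\to t\in[-\infty,\infty]$. Off the real axis,
$$(U-\kappa)/Y\to t+\ell_{1-a}. \tag{13}$$

We first show that this limit is nonnegative. On $\mathbb R$ we have $|\Pi|\le2e^U(1+|\nu|)$, and $\Pi$ is bounded and of exponential type at most $b+\delta$. Thus, for $y>0$,
$$\ln|\Pi(z)|\le(b+\delta)y+U(z)+\ln2+\mathcal P[|\nu|^2](z)^{1/2}.$$
At fixed $\zeta$ the last term is bounded, by (c) and Harnack's inequality. If $|w(x)|>2$, then (d) gives $|\Pi(z)|\ge e^{\kappa+by}/4$ for large $k$, and so $U\ge\kappa-o(Y)$. If $|w(x)|\le2$, the same conclusion follows from $U\ge0$. Hence $t\ge0$, and if $t$ is finite then $a$ is real and $a\le1$.

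*Case 1: $t>0$, possibly infinite.* Apply (8) to $\rho_-$ in the upper half-plane and to $\rho_+$ in the lower. With (6), (c) and (d), this gives
$$|P\rho_\pm|\le E^\sharp e^{-|y|}+5|P|e^{\kappa+|y|}.$$
The function
$$h_k=\frac1{2Y}\ln\big(|P|^2+|P\rho_-|^2+|P\rho_+|^2\big)-c_k$$
is subharmonic, and equals $e_k$ on the real axis by (7). By (12) and $t>0$, there is a fixed $r>0$ such that
$$h_k\le\ell_q-|s|+o(1)\quad\text{on }|\zeta|\le2r.$$

For $0<s\le1$ we have
$$\int\frac{\operatorname{Re}g(x+Y(\xi+is))}{1+\xi^2}\,d\xi\le\pi\operatorname{Re}g(x+iY(1+s))=O(1).$$
Consequently $\int_{-r}^r(e_k(\xi+is)-e_k(\xi))\,d\xi=O(s)$, uniformly in $k$. Letting $k\to\infty$ and then $s\to0$ shows that there are $\xi_k\in[-r,r]$ with $e_k(\xi_k)\ge\ell_q(\xi_k)-o(1)$.

The mean value inequality for $h_k$ on the circle of radius $r$ about $\xi_k$ now gives $0\le(2r/\pi)(\operatorname{Re}q-1)$. Thus $\operatorname{Re}a\le\operatorname{Re}p$, and admissibility gives $\Phi(a)\le\operatorname{Re}p$. This contradicts the failure of (11).

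*Case 2: $t=0$ and $x\in S\setminus G$.* Evaluating (13) at $\zeta=i$ gives $1-a\ge\eta/2$. Hence $\Phi(a)-\Phi(1)<0\le\operatorname{Re}p$, again a contradiction.

*Case 3: $t=0$ and $x\in G$.* It suffices to show that $\operatorname{Re}p\ge c(a)$, and we may assume $a>b$. By (8) and (13),
$$|\rho_-|\le e^{\kappa-ay+o(Y)}\quad(s>0),\qquad |\rho_+|\le e^{\kappa-a|y|+o(Y)}\quad(s<0). \tag{14}$$
Also $|w|$ is within a factor two of $e^\kappa$, and $|\nu|\le e^{\kappa-\eta Y/2}$. We construct $H$, with $PH$ entire, such that on a fixed small disc about $\zeta=0$,
$$Y^{-1}\ln|H|\to-\alpha|s|\quad(s<0),\qquad \limsup Y^{-1}\ln|H|\le-\beta s\quad(s>0). \tag{15}$$

For one pulse take $H=e^{-\kappa}\rho_-=e^{-\kappa}(\rho_+-\Pi-\nu)$. For small $s<0$ the term $\Pi$ dominates. Thus (15) holds with $\alpha=b$ and $\beta=a$.

For two pulses let $c(a)=jb$, so that $a>(2j-1)b$. Put $D=\sum_{l=0}^{j-1}X^lZ^{j-1-l}$, and take
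$$H=e^{-j\kappa}(D\rho_-+X^j)=e^{-j\kappa}\big(D(\rho_+-\nu)+Z^j\big).$$
The two expressions agree by (6). We have $|D|=O(e^{(j-1)(\kappa+b|y|)})$. By (14), $X^j$ dominates the first expression for $s>0$, and $Z^j$ dominates the second for small $s<0$. Thus (15) holds with $\alpha=\beta=jb$.

In both cases $Y^{-1}\ln|PH|-d_k$ is subharmonic. It is bounded above on the disc, uniformly in $k$, by (8), (12) and $t=0$. Apply the mean value inequality on a small fixed circle centered at $-i\tau$. Let $k\to\infty$, using Fatou's lemma, and then let $\tau\downarrow0$. The result is $2\operatorname{Re}p\ge\alpha+\beta=2c(a)$. This proves (11).

**Step 5: Summation.** Fix $k$ so that (11) holds. All integrals in this step are on the line $y=Y$.

The function $\Phi(\psi)-\Phi(1)$ is bounded and subharmonic above this line. It is $O(|z|^{-2})$, because $P$ and $E$ have equal degrees. Apply the Poisson inequality at $i(Y+h)$, multiply by $\pi h$, and let $h\to\infty$. This gives
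$$\int_{\mathbb R}(\Phi(\psi)-\Phi(1))\,dx\ge0. \tag{16}$$

The set $S$ is bounded. Jensen's inequality for the Poisson kernel gives, for $h>0$,
$$\int_S\big(U(x+iY+ih)-\eta Y\big)dx\le\int_{\mathbb R}\big(U(x+iY)-\eta Y\big)^+dx,$$
with equality at $h=0$. Hence $\int_SU_y\,dx\le0$. By (9), it follows that $\int_{\mathbb R\setminus S}\operatorname{Re}(\psi-1)\,dx\le0$.

Off $S$, the gradient estimate for positive harmonic functions gives $|\psi-1|\le U/Y\le\eta$. Therefore
$$\Phi(\psi)-\Phi(1)\le\Phi'(1)\operatorname{Re}(\psi-1)+C\min(\eta,|f|+|g|)^2,$$
where $\Phi'(1)\ge0$ is the derivative along the real axis. Integrate over $\mathbb R\setminus S$ and use Lemma 2 and (16). We obtain
$$\int_S(\Phi(\psi)-\Phi(1))\,dx\ge-C\eta N. \tag{17}$$

At every point $\Phi(\psi)\le\operatorname{Re}f+C$. This follows from $\operatorname{Re}\psi\le1+\operatorname{Re}f$ and, in the separated case, from the bound $\operatorname{Re}f\le2$. Together with (11), it gives
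$$\operatorname{Re}f\ge1_S\,(\Phi(\psi)-\Phi(1))+(\Phi(1)-C\eta)1_G-C1_{\mathcal B}.$$
Lemma 1 gives $|G|\ge(2\Lambda-\eta Y)/\delta$, and $Y$ is bounded. Integrating and using (9), (10) and (17), we find
$$(\pi+C\eta)N\ge(\Phi(1)-C\eta-o(1))\frac{2\Lambda}\delta.$$
Since $\eta$ may be arbitrarily small, the proposition follows. $\square$

### C. The Constructions

The threshold in the next lemma is that of [14]. We give an elementary proof of the estimate needed here.

*Lemma 3:* Let $0<c_0<c_1<1$. There is $\vartheta>0$ with the following property for all large $M$. If $l_0\in\{0,\dots,M-1\}$ and $4l_0(M-l_0)\le c_0^2M^2$, then some polynomial $s$ of degree less than $n=\lceil c_1M\rceil$ satisfies
$$\sum_{l=0}^{M-1}|s(l)-1_{l=l_0}|\le e^{-\vartheta M},\qquad |s(l)|\le\left(\frac{2e(|l|+M)}M\right)^M\quad(l\in\mathbb Z).$$

*Proof:* Let $t_0,\dots,t_{M-1}$ be the orthonormal polynomials on $\{0,\dots,M-1\}$, and put $\beta_l=l(M-l)$. The operator
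$$t\mapsto\beta_{l+1}(t(l+1)-t(l))-\beta_l(t(l)-t(l-1))$$
is symmetric on this set. It sends $l^j$ to $-j(j+1)l^j$ plus lower terms, so $t_j$ is an eigenvector with eigenvalue $-j(j+1)$.

By reflection assume $l_0<M/2$; this requires at most an arbitrarily small increase of $c_0$. There is $\tau>0$, depending on $c_0$ and $c_1$, such that $l_0+\tau M\le M/2$ and
$$j(j+1)\ge(4+\tau)\beta_{l+1}\quad\text{whenever }j\ge n,\ l+1\le l_0+\tau M.$$
In this range, induction starting from $\beta_0=0$ gives
$$\beta_{l+1}|t_j(l+1)|\ge\big(j(j+1)-\beta_{l+1}-2\beta_l\big)|t_j(l)|\ge(1+\tau)\beta_{l+1}|t_j(l)|.$$
Since $|t_j|\le1$ on the grid, $|t_j(l_0)|\le(1+\tau)^{-\lfloor\tau M\rfloor}$ for $j\ge n$.

Take $s=\sum_{j<n}t_j(l_0)t_j$. Its squared distance from $1_{l=l_0}$ is $\sum_{j\ge n}t_j(l_0)^2$, which proves the first bound. As $|s|\le1$ on the grid, Lagrange interpolation gives $|s(l)|\le(2(|l|+M))^{M-1}/(M-1)!$, which proves the second. $\square$

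*Proposition 2:* In the limit (4), there are symmetric arrays with at most $(c+o(1))N_0$ elements in each of the following cases.

1) The pencil beam, with $c=(1+b)/2$. These arrays are presteered and separated.

2) The sector beam, with $c=mb$, for any integer $m\ge1$ such that $(2m+1)b>1$. These arrays are separated if $(m+1)b\le1$.

3) Either beam, with $b>0$ and $c=\sqrt{1-b^2}$.

*Proof:* Fix a small $\eta>0$, which is sent to zero at the end. Constants may now depend on $b,\gamma,\eta$. Put $R=(1+\eta)L/\delta$ and $\delta'=\delta-2/R$. Use the continuous Chebyshev taper
$$\omega(x)=\frac{\cos(\delta'\sqrt{x^2-R^2})}{\cosh(\delta'R)}\operatorname{sinc}^2(x/R),\qquad \varphi(v)=\frac1{2\pi}\int\omega(x)e^{ixv}dx.$$
By the Paley–Wiener theorem, $\varphi$ is supported in $[-\delta,\delta]$. It is real and continuous, with $\int\varphi=1$ and $\|\varphi\|_1=O(L)$. We have $\omega\ge0$ on $[-R,R]$, and $|\omega'|\le\delta$ by Bernstein's inequality. The tails of $\omega$ have integral $o(1/\delta)$, so $\varphi(0)\ge1/(4\pi\delta)$.

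Take $T(u)=\varphi(u-b)/\varphi(0)$ for the pencil beam, and $T=1_{[-b,b]}*\varphi$ for the sector beam. Then $T$ meets the specification with zero error. We have $T(u)=\int\tau(x)e^{ixu}dx$, where respectively
$$\tau(x)=\frac{\omega(x)e^{-ibx}}{2\pi\varphi(0)},\qquad \tau(x)=\omega(x)\frac{\sin bx}{\pi x}.$$
In both cases
$$|\tau(x)|\le C\delta R^2e^{-\delta R}x^{-2}\qquad(|x|\ge R). \tag{18}$$
It suffices to approximate $T$ within $o(\epsilon)$ on $[-1,1]$. We then take the real part, which makes the array symmetric, and for the pencil beam divide by the value at $b$.

*The tail.* Consider a measure on $|x|>R$ whose density satisfies (18), or whose masses satisfy (18) on a grid of spacing comparable to one. Its total variation is $V=O(Le^{-(1+\eta)L})$. The part beyond $R/\epsilon$ has total variation $o(\epsilon)$ and may be discarded.

We sample the rest at random, as in [5]. Draw $n_1=\lceil1/\delta\rceil$ independent positions according to its modulus, and give them equal magnitudes and the phases of the measure, so that the response is unbiased. The error has derivative $O(VR/\epsilon)$. Hoeffding's inequality on a net of spacing $\epsilon/(n_1R)$ therefore gives a choice with uniform error
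$$O\left(V\sqrt{\ln(n_1R/\epsilon)/n_1}\right)=O\big(L^{3/2}e^{-\eta L}\epsilon\big)=o(\epsilon).$$
Even after taking the real part, the tail uses only $O(1/\delta)=o(N_0)$ elements.

*Cases 1) and 2).* Periodize $T$ with period $h=1+b+2\delta$ or $h=2(m+1)b$, respectively. For small $\delta$ this does not change $T$ on $[-1,1]$. The Fourier series has weights $(2\pi/h)\tau(x)$ at the points $x\in(2\pi/h)\mathbb Z$. Keep those with $|x|\le R$ and sample the rest.

In case 1) we keep $Rh/\pi+O(1)$ elements, and all weights are presteered. In case 2), $\sin bx$ vanishes at every $(m+1)$th grid point, so we keep at most $2Rmb/\pi+O(1)$ elements. All positions lie on the grid, so the array is separated when $h\le2$.

*Case 3).* Choose $c_0,c_1$ with
$$\sqrt{1-b^2/(1+\eta)^2}<c_0<c_1<1,$$
in such a way that $c_1\to\sqrt{1-b^2}$ as $\eta\to0$. With a large constant $C_0$, put
$$M=\lceil C_0L\rceil,\quad n=\lceil c_1M\rceil,\quad h=\frac{2(1+\eta)}{M-2},\quad \sigma=\frac{24e}\eta,\quad R'=R+2(M+2)\sigma.$$
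The kernel
$$K(v)=\frac{\sin((R+R')v/2)}{\pi v}\operatorname{sinc}^{M+2}(\sigma v)$$
has a Fourier transform with values in $[0,1]$, equal to one on $[-R,R]$ and to zero outside $[-R',R']$. Thus $T-T*K$ is a tail of the kind already treated. It remains to approximate $T*K$.

Let $\mathcal W$ be the span of the functions $u^je^{ixu}$ with $0\le j<n$, $x\in(2\pi/h)\mathbb Z$ and $|x|\le R'$. Then
$$\dim\mathcal W\le n(R'h/\pi+1)=\big(c_1(1+\eta)^2+o(1)\big)N_0.$$
We claim that $K(u-v)$ lies within $\epsilon^2$ of $\mathcal W$, uniformly on $[-1,1]$, whenever $|v\mp b|\le\delta$.

Let $v_0$ be the largest point of $v+h\mathbb Z$ not exceeding $-1-\eta$. Put $v_l=v_0+lh$, and write $v=v_{l_0}$. Since $2l_0/M-1=v/(1+\eta)+O(1/M)$, Lemma 3 applies. With its polynomial $s$, form
$$F_v(u)=\sum_{l\in\mathbb Z}s(l)K(u-v_l).$$
Expand $s(l)$ as a polynomial in $u$ and $u-v_l$. Each function $t^jK(t)$ with $j<n$ is $O(|t|^{-3})$ and has spectrum in $[-R',R']$. Its $h$-periodization is therefore a trigonometric polynomial with frequencies in that interval. Hence $F_v\in\mathcal W$.

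The terms with $0\le l<M$ sum to $K(u-v)$ with error at most $R'e^{-\vartheta M}$. For the other terms, when $|u|\le1$,
$$|v_l|\ge1+\eta,\qquad |l|+M\le3M|v_l|,\qquad \sigma|u-v_l|\ge12e|v_l|.$$
Their moduli therefore sum to at most
$$R'\sum_l(6e|v_l|)^M(12e|v_l|)^{-M-2}\le CR'M2^{-M}.$$
Since $\ln R'$ and $\ln(1/\epsilon)$ are $O(L)$, a large $C_0$ proves the claim.

Now integrate in $v$. For the pencil beam, $T*K$ lies within $O(L\epsilon^2)=o(\epsilon)$ of $\mathcal W$. For the sector beam the same holds for its derivative, since $T'(u)=\varphi(u+b)-\varphi(u-b)$. Integration in $u$ adds only the function $u^n$ to $\mathcal W$.

Finally, by divided differences in the position, $e^{ixu}$ times a polynomial of degree less than $d$ is a uniform limit of responses of $d$ distinct elements near $x$. We choose these clusters symmetrically about the origin. They have at most $\dim\mathcal W+1$ elements in all. Letting $\eta\to0$ completes the proof. $\square$

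### D. Proofs of the Theorems

Proposition 2 gives all the upper bounds. For the lower bounds we may assume $N\le N_0$. We first show that each specification yields a sum to which Proposition 1 applies, with $\Lambda\ge(1-o(1))L$.

Let $F$ satisfy (2). The operator on $L^2[0,1-b]$ with kernel $F(b+s-t)$ has rank at most $N$ and trace $1-b$. The part of the kernel with $|s-t|\le\delta$ gives an operator of norm at most $\sup|w_F|$, where $w_F$ is the window transform of $F$. The rest has Hilbert–Schmidt norm at most $\epsilon$. Taking the trace after projection onto the range gives
$$1-b\le N\sup|w_F|+\sqrt N\epsilon.$$
Since $\sqrt N\epsilon\to0$, we obtain $\sup|w_F|\ge\delta/(CL)$. Thus $F/(\epsilon\sqrt\delta)$ is a one-pulse sum with $\Lambda\ge L-O(\ln L)$.

Let $F$ satisfy (3). Replacing the weights by their real parts replaces $F(u)$ by $(F(u)+\overline{F(-u)})/2$, which preserves (3). With $\sigma=\delta/L$, the function
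$$\frac{F((1-\sigma)u+\sigma)-F((1-\sigma)u-\sigma)}{4i\epsilon\sqrt\delta}$$
is then a two-pulse sum with window half-width $\delta+3\sigma$. Its integral over the window at $b$ has modulus at least $2\sigma(1-2\epsilon)/(4\epsilon\sqrt\delta)\ge e^L/(4L)$. Again $\Lambda\ge L-O(\ln L)$. The spacings change only by the factor $1-\sigma$.

Every admissible $\Phi$ therefore gives $N\ge(\Phi(1)-o(1))N_0$.

For $0\le d<1$, define $\Phi_d(\psi)=|\operatorname{Re}\sqrt{\psi^2-d^2}|$ when $\operatorname{Re}\psi\ge0$, and $\Phi_d=0$ otherwise. This function is continuous, nonnegative, and harmonic wherever it is positive. It is therefore subharmonic. The identity $2(\operatorname{Re}\sqrt z)^2=|z|+\operatorname{Re}z$ gives $\Phi_d(\psi)\le(\operatorname{Re}\psi)^+$.

*Proof of Theorem 1:* Take $\Phi=\alpha\Phi_b$, where
$$\alpha=\min\left\{1,\ \frac12\sqrt{\frac{1+b}{1-b}}\right\}.$$
Since $(a+b)/(a-b)$ is nonincreasing for $a>b$, we have $\Phi(a)\le(a+b)/2$ on $(b,1]$. Thus $\Phi$ is admissible, and $\Phi(1)=\min\{(1+b)/2,\sqrt{1-b^2}\}$.

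A presteered array satisfies $|F(b+v)|=|F(b-v)|$. Hence $F(b+(1+b)u)$ is a broadside pencil beam of half-width $\delta/(1+b)$. The broadside bound just proved gives $N\ge((1+b)/2-o(1))N_0$. $\square$

*Proof of Theorem 2:* For $b>1/3$, take $\Phi=\min\{1,b/\sqrt{1-b^2}\}\,\Phi_b$. On $(b,1]$ we have $\Phi\le b=c(a)$, so $\Phi$ is admissible. Its value at $1$ is $\min\{b,\sqrt{1-b^2}\}$.

In the remaining cases put $d=(2m-1)b<1$, and take
$$\Phi(\psi)=\tfrac12(\operatorname{Re}\psi-b)^++\alpha\Phi_d(\psi),\qquad \alpha=\frac{(2m+1)b-1}{2\sqrt{1-d^2}}.$$
The hypothesis on $b$ is equivalent to $0<\alpha\le1/2$, which gives $\Phi(\psi)\le(\operatorname{Re}\psi)^+$. For $a\le d$ we have $\Phi(a)=(a-b)^+/2\le c(a)$. For $d<a\le1$ we have $\Phi(a)\le\Phi(1)=mb=c(a)$. Thus $\Phi$ is admissible. $\square$

*Proof of Theorem 3:* Put $d=b$ for the pencil beam and $d=(2m-1)b$ for the sector beam. Take
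$$\Phi(\psi)=\left(c(1)-\frac{1-\operatorname{Re}\psi}{1-d}\right)^+.$$
Since $0<c(1)\le1$, this function vanishes for $\operatorname{Re}\psi\le d$. It is at most $c(a)$ on $(d,1]$, and at most $(\operatorname{Re}\psi)^+$ for $\operatorname{Re}\psi\le1$. It is therefore admissible in the separated case. Its value $\Phi(1)=c(1)$ is $(1+b)/2$ or $mb$, respectively. $\square$
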